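# VERTICES OF THE CONTROL SET AND REGULARITY ALONG OPTIMAL TRAJECTORIES FOR ROUGH PERTURBATIONS OF A MAYER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Mayer problem with compact control set $U$ and dynamics $f(t,x,u)+W(t)u$, where $f$ is of class $C^{1,1}$ in $(x,u)$ and $W$ is a matrix valued path. The velocity sets need not be convex or have interior points, and the Hamiltonian need not be smooth. Suppose that $U$ has no vertices and $0\le\alpha<1$. We prove that, for almost every $W\in C^\alpha$ in the sense of prevalence, the value function of every semiconcave cost is differentiable at the interior points of every optimal trajectory satisfying the known nondegeneracy conditions at its endpoints. For a nontrivial convex $U$ and state dimension at least two, the condition on vertices is also necessary. The result is false for $W\in C^2$. For smooth control-affine $f$, smooth costs without critical points and almost every continuous $W$, differentiability improves to $C^\infty$ regularity in the state variable near these points.

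## 1. Introduction

This paper is concerned with the Mayer problem

$$(\mathbf M)\qquad \text{minimize } g(y(T))$$

among the solutions of

$$y'(s)=f(s,y(s),u(s)),\qquad y(t)=x\in\mathbb R^n, \tag{1.1}$$

where the control takes values in a compact set $U\subset\mathbb R^m$. The value function $V(t,x)$ is a viscosity solution of

$$-\partial_tV+H(t,x,\nabla V)=0,\qquad H(t,x,p)=\max_{u\in U}\,-p\cdot f(t,x,u). \tag{1.2}$$

In the calculus of variations, a minimizer can meet the singular set of the value function only at its endpoints [11]. We look for the control systems with the corresponding property. Denoting by $D^*V$ the set of reachable gradients, we state it as follows.

**(P)** *Let $g$ be any locally semiconcave cost and $y$ any optimal trajectory starting at $(t,x)$. If $0\notin D^*V(t,x)$ and $g$ is differentiable at $y(T)$, then $V$ is differentiable at $(s,y(s))$ for $t<s<T$.*

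Sinestrari [17], improving on [4], proved (P) when the sets $f(x,U)$ are convex with $C^1$ boundary and $H$ is of class $C^{1,1}$ for $p\neq0$. The assumption on the boundary can be dropped if $f=f(u)$. He also showed that neither endpoint condition in (P) can be omitted. His hypotheses force the velocity sets to be strictly convex bodies. They therefore exclude flat faces, as well as systems with fewer controls than states. The later results of [2] propagate first and second order regularity from the initial point of a trajectory, and again require $H$ to be differentiable in $p\ne0$.

Our aim is to find what (P) really depends on, once exceptional systems are disregarded. We fix $U$ and a system $f$ of class $C^{1,1}$ in $(x,u)$, and consider the perturbations

$$f^W(t,x,u)=f(t,x,u)+W(t)u,\qquad W\in C^\alpha:=C^\alpha([0,T];\mathbb R^{n\times m}),\quad 0\le\alpha<1 .$$

The problem remains deterministic, since $W$ is part of the data. The answer involves only the shape of $U$. Call $u\in U$ a *vertex* if, near $u$, the set $U$ lies in an acute cone with apex $u$. We prove the following.

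* If $U$ has no vertices, then $f^W$ has property (P) for almost every $W\in C^\alpha$, and also for Baire generic $W$ (Theorem 4.3). The exceptional set does not depend on the cost or on the trajectory.
* If $n\ge2$ and $U$ is convex, has more than one point and has a vertex, then, whatever $f$ is, (P) fails for a nonempty open set of $W$ (Theorem 4.4).
* If $f$ is smooth and affine in $u$, then for almost every continuous $W$ and every smooth $g$ without critical points, $V$ is $C^\infty$ in $x$ outside a closed set whose time sections have dimension at most $n-1$. If $U$ has no vertices, this set contains no interior point of any optimal trajectory (Theorem 6.3).

In Section 5 we deduce, for almost every $W$, the optimality conditions of [1, 17] without their structural hypotheses.

Some roughness in time is needed: Example 4.5 gives a smooth control-affine system without vertices for which (P) fails for all $W$ small in $C^2$. Our positive results thus say nothing about a prescribed autonomous system. We do not know what happens for $1\le\alpha<2$.

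The proof has two parts. In Section 3 we show that the discontinuous system given by the maximum principle has at most one solution through every nonzero covector. This is a form of regularization by noise, see [6, 9, 12, 13]. We use Shaposhnikov's idea [16] of comparing an arbitrary solution with a chain of well behaved ones, together with one-point Lipschitz bounds in the spirit of [5]. For general bounded drifts, the results of [6, 9] need paths at least as rough as Brownian motion. Here we reach every $\alpha<1$ by exploiting the convexity of the Hamiltonian in $W$. For the scalar sign drift, pathwise uniqueness for all Hurst indices in $]1/2,1[$ was recently proved in [18].

In Section 4 we show that, in the absence of vertices, two independent dual arcs cannot select the same control on an interval. This replaces the smoothness of the boundary in [17]. It is analogous to the generic corank one property of [7].

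## 2. Preliminaries

Let $B$ be a closed ball containing $U$ in its interior. We assume throughout:

**(H1)** $f:[0,T]\times\mathbb R^n\times B\to\mathbb R^n$ is continuous and $|f|\le C_0(1+|x|)$. The derivatives $f_x,f_u$ exist, are continuous, and are locally Lipschitz in $(x,u)$ uniformly in $t$.

**(H2)** $g$ is locally semiconcave with an arbitrary modulus, as in [3]. Every $g\in C^1$ is allowed.

If $f$ satisfies (H1), so does $f^W$ for any continuous $W$. We write $D^+$ for the Fréchet superdifferential, and $\nabla,\nabla^+$ for differentials in $x$ alone. The set $D^*V(t,x)$ consists of the limits of $DV$ along sequences of points of differentiability tending to $(t,x)$. We denote by $\Pi_x$ the projection onto the space component.

We admit relaxed controls, that is, measurable families $\mu_s$ of probability measures on $U$. This does not change $V$ (see [19]). If $\mu$ is optimal with trajectory $y$, a *dual arc* is a solution of

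$$p'(s)=-\int_Uf_x(s,y(s),u)^Tp(s)\,d\mu_s(u),\qquad p(T)\in D^+g(y(T)). \tag{2.1}$$

We then call $(y,p)$ an *optimal pair*. We denote by $Q(t,x)$ the set of the values $p(t)$ over all optimal pairs with $y(t)=x$.

**Definition 2.1.** Let $M(t,x,p)$ be the set of maximizers in (1.2). An *extremal* is an absolutely continuous arc $(y,p)$, with $p\ne0$, such that

$$(y',p')\in\operatorname{co}\{(f(s,y,u),-f_x(s,y,u)^Tp):u\in M(s,y,p)\}\quad\text{a.e.}$$

If $(y,p)$ is an extremal, so is $(y,cp)$ for $c>0$. The next facts are standard, see [1], [3, Ch. 7] and [19]. The last one follows from the compactness of relaxed controls and the closedness of the graph of $D^+g$.

**Proposition 2.2.**

(i) *$V$ is locally Lipschitz and satisfies (1.2) wherever it is differentiable. Optimal pairs exist from every point.*

(ii) *For an optimal pair with control $\mu$, the measure $\mu_s$ is concentrated on $M(s,y(s),p(s))$ for a.e. $s$, and $p(s)\in\nabla^+V(s,y(s))$ for all $s$. In particular, $(y,p)$ is an extremal unless $p\equiv0$.*

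(iii) *Let $f_k$ satisfy (H1) with a common $C_0$. Suppose that $f_k\to f$ and $(f_k)_x\to f_x$ locally uniformly, and that $(t_k,x_k)\to(t,x)$. Then any sequence of optimal pairs for $f_k$ from $(t_k,x_k)$ has a subsequence converging uniformly to an optimal pair for $f$ from $(t,x)$.*

**Lemma 2.3.** *We have $D^*V(t,x)\subset\{(H(t,x,q),q):q\in Q(t,x)\}$. If $0<t<T$, then $Q(t,x)\subset\operatorname{co}\Pi_xD^*V(t,x)$, and $V$ is differentiable at $(t,x)$ if and only if $Q(t,x)$ is a singleton.*

*Proof.* At a point of differentiability, $Q=\{\nabla V\}$ and $\partial_tV=H$. Passing to the limit by Proposition 2.2(iii) gives the first inclusion. The second follows from $Q\subset\nabla^+V\subset\Pi_x\operatorname{co}D^*V$, see [8, Prop. 2.3.16 and Th. 2.5.1]. If $Q$ is a singleton, so is $D^*V$, and $V$ is differentiable by [8, Prop. 2.2.4]. □

**Definition 2.4.** A point $u\in U$ is a *vertex* if there is $\nu\in\mathbb R^m$ such that $\nu\cdot(v-u)\le-|v-u|$ for all $v\in U$ near $u$.

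For convex $U$ this means that the normal cone at $u$ has nonempty interior. Polytopes and single points have vertices. Balls in dimension $m\ge2$, solid circular cylinders in $\mathbb R^3$ and closed $C^1$ curves have none.

A Borel subset $\mathcal G$ of a Banach space is *prevalent* [14] if some compactly supported probability measure gives full mass to every translate of $\mathcal G$. Prevalent sets are dense, and countable intersections of prevalent sets are prevalent. A property holds for *almost every* element if it holds on a prevalent set.

## 3. Uniqueness of extremals

Rescaling time, we take $T=1$ in this section and in Proposition 4.2. Fix $\beta\in\,]\alpha,1[$. Let $\xi_{j,i}$ be independent random $n\times m$ matrices with a common smooth density, supported in the ball of radius $2$ and positive on the closed unit ball. Set

$$W(t)=\sum_{j\ge0}2^{-\beta j}\sum_{i=0}^{2^j}\xi_{j,i}\,e_{j,i}(t),\qquad e_{j,i}(t)=(1-|2^jt-i|)^+. \tag{3.1}$$

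The series converges in $C^\alpha$, uniformly with respect to the coefficients. Hence the law of $W$ has compact support, and $|W|\le R_0$ for a constant $R_0$. Since $f$ can be replaced by $f^{W_0}$ for any $W_0\in C^\alpha$, a Borel property of $f^W$ is prevalent as soon as, for every $f$, it holds almost surely for (3.1).

Let $\mathcal F_t$ be generated by the $\xi_{j,i}$ such that $e_{j,i}$ does not vanish identically on $[0,t]$. Then $W$ is adapted.

We write $z=(x,p)$ and $K_R=\{|x|\le R,\ 1/R\le|p|\le R\}$. Fix $R\ge1$, put $K=K_{2R}$, and define

$$\varphi_{t,z,w}(u)=-p\cdot(f(t,x,u)+wu),\qquad h(t,z,w)=\max_U\varphi_{t,z,w}.$$

By (H1) there is $\Lambda\ge1$ such that, for $z,z'\in K$ and $|w|,|w'|\le R_0+4$,

$$\operatorname{Lip}(\varphi_{t,z,w}-\varphi_{t,z',w'})\le\Lambda(|z-z'|+|w-w'|). \tag{3.2}$$

For a function $\varphi$ on $U$ let

$$E_\eta(\varphi)=\{u\in U:\ \varphi(v)\le\varphi(u)+\eta|v-u|\ \ \forall v\in U\},$$

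and set $M_\delta(t,z,w)=E_{\Lambda\delta}(\varphi_{t,z,w})$. Thus $M_0$ is the set of maximizers, and (3.2) gives

$$M_\delta(t,z,w)\subset M_{\delta+|z-z'|+|w-w'|}(t,z',w'). \tag{3.3}$$

The function

$$\Theta_\delta(t,z,w)=1+\delta^{-1}\operatorname{diam}M_\delta(t,z,w)$$

is upper semicontinuous. It plays the role of a Lipschitz constant of the maximizer at scale $\delta$.

Let $\Delta_\lambda\psi(w)=\lambda^{-2}\sum_{a,b}[\psi(w+\lambda E_{ab})+\psi(w-\lambda E_{ab})-2\psi(w)]$ be the discrete Laplacian in $w$, where $E_{ab}$ are the elementary matrices.

**Lemma 3.1.** *Let $\lambda=4Rnm\Lambda\delta$. Then $\Theta_\delta\le1+C\Delta_\lambda h$ for $z\in K$.*

*Proof.* Take $u_0\in M_0$ and $u\in M_\delta$, so that $\varphi(u)\ge\varphi(u_0)-\Lambda\delta|u-u_0|$. Test one of the two maxima $h(w\pm\lambda E_{ab})$ with $u$ and the other with $u_0$. The better of the two choices gives

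$$h(w+\lambda E_{ab})+h(w-\lambda E_{ab})-2h(w)\ge\lambda|p_a|\,|(u-u_0)_b|-\Lambda\delta|u-u_0|.$$

Summing over $a,b$ and using $|p|\ge1/(2R)$, we obtain $\lambda^2\Delta_\lambda h\ge nm\Lambda\delta|u-u_0|$. □

The main estimate is uniform with respect to the scale.

**Lemma 3.2.** *Let $\zeta$ be an adapted process with values in $K$ and $L$-Lipschitz paths. There is $C$, depending on $L$ but not on $\zeta$, such that*

$$\mathbb E[\Theta_\delta(\tau,\zeta(\tau),W(\tau))\mid\mathcal F_s]\le C(\tau-s)^{-\beta}\qquad\forall\,\delta>0,\ \ 0\le s<\tau\le1 .$$

*Proof.* We omit the time argument $\tau$ of $h$, $\varphi$, $M_\delta$ and $\Theta_\delta$. Fix $\delta_0>0$ and a bounded $\mathcal F_s$-measurable $Y\ge0$, and set

$$S=\sup_{\delta\ge\delta_0}\mathbb E[Y\Theta_\delta(\zeta(\tau),W(\tau))]<\infty .$$

Take $\delta\ge\delta_0$ and $\lambda$ as in Lemma 3.1. If $\lambda>1$ then $\Theta_\delta\le C$, so we assume $\lambda\le1$. Put $r=\tau-s$, $r_k=2^{-k}r$ and $z_k=\zeta(\tau-r_k)$. By continuity,

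$$\Delta_\lambda h(\zeta(\tau),W(\tau))=\Delta_\lambda h(z_0,W(\tau))+\sum_{k\ge1}\Delta_\lambda[h(z_k,\cdot)-h(z_{k-1},\cdot)](W(\tau)), \tag{3.4}$$

with bounded partial sums.

To treat the term of index $k\ge0$, choose $j,i$ with $r_k/4<2^{-j}\le r_k/2$ and $e_{j,i}(\tau)\ge1/2$. The function $e_{j,i}$ vanishes on $[0,\tau-r_k]$. Hence $Y,z_0,\dots,z_k$ depend only on the coefficients other than $\xi_{j,i}$, and we condition on these. Then $W(\tau)=w_0+\rho\,\xi_{j,i}$, where $w_0$ is fixed and $\rho=2^{-\beta j}e_{j,i}(\tau)$ is comparable with $r_k^\beta$.

Let $\gamma$ be the conditional density of $W(\tau)$, and let $\omega=\rho+\lambda$. The function $\Delta_\lambda\gamma$ is supported in the ball $B(w_0,2\omega)$, annihilates affine functions, and satisfies $\|\Delta_\lambda\gamma\|_{L^1}\le C\omega^{-2}$.

For $k=0$, since $h$ is Lipschitz in $w$, the conditional expectation is

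$$\int[h(z_0,w)-h(z_0,w_0)]\,\Delta_\lambda\gamma(w)\,dw\le C\omega^{-1}\le Cr^{-\beta}.$$

For $k\ge1$ it equals

$$I_k=\int[h(z_k,w)-h(z_{k-1},w)]\,\Delta_\lambda\gamma(w)\,dw .$$

We have $r_k\le C\omega$. By (3.3) there is a constant $C_1\ge1$ such that, for $w\in B(w_0,2\omega)$, all maximizers of $\varphi_{z_k,w}$ and $\varphi_{z_{k-1},w}$ lie in $A:=M_{C_1\omega}(\zeta(\tau),W(\tau))$. Therefore $h(z_k,w)-h(z_{k-1},w)$ lies between the values at two points of $A$ of the function

$$\psi_w=\varphi_{z_k,w}-\varphi_{z_{k-1},w}.$$

Fix $\bar u\in A$. Then $\psi_w(\bar u)$ is affine in $w$, and $\operatorname{Lip}\psi_w\le\Lambda Lr_k$. It follows that

$$|I_k|\le Cr_k\,\omega^{-2}\operatorname{diam}A\le Cr_k^{1-\beta}\,\Theta_{C_1\omega}(\zeta(\tau),W(\tau)).$$

The number $C_1\omega$ is deterministic and at least $\delta_0$, so $\mathbb E[Y|I_k|]\le Cr_k^{1-\beta}S$. Summing in (3.4) and using Lemma 3.1, we find

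$$S\le Cr^{-\beta}\,\mathbb EY+Cr^{1-\beta}S .$$

For $r$ below a constant $\bar r$ the last term can be absorbed, which proves the claim. For $r>\bar r$, condition first on $\mathcal F_{\tau-\bar r}$. □

Successive conditioning and Dirichlet's integral now give, for arbitrary $\delta_1,\dots,\delta_J>0$,

$$\mathbb E\int_{a<\tau_1<\dots<\tau_J<a+r}\ \prod_{j=1}^J\Theta_{\delta_j}(\tau_j,\zeta(\tau_j),W(\tau_j))\,d\tau\le\frac{C^Jr^{J(1-\beta)}}{\Gamma(1+J(1-\beta))}. \tag{3.5}$$

**Theorem 3.3.** *Let (H1) hold and $0\le\alpha<1$. For all $W$ in a prevalent $G_\delta$ subset of $C^\alpha$, the system $f^W$ has the following properties.*

(E1) *Two extremals which coincide at one time coincide on their common interval.*

(E2) *Along every extremal, $M(s,y(s),p(s))$ is a singleton for a.e. $s$.*

*Proof.* *Step 1: reductions.* For $R\in\mathbb N$, consider the $W$ for which one of the following exists:

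* two extremals in $K_R$ which coincide at one end of an interval and are at distance at least $1/R$ at the other;
* an extremal in $K_R$ with $\int\operatorname{diam}M\,ds\ge1/R$.

This set is closed, by the Arzelà–Ascoli theorem and the upper semicontinuity of $M$. So (E1) and (E2) define a $G_\delta$ set.

It remains to prove them almost surely for (3.1), for extremals in a fixed $K_R$. In (E1) it suffices to treat later times. Indeed, replacing $f^W(t,\cdot,\cdot)$ by $-f^W(1-t,\cdot,\cdot)$ and $p$ by $-p$ reverses extremals.

*Step 2: approximate solutions.* Let $\chi$ be a Lipschitz function equal to $1$ on $K_R$ and to $0$ outside $K$, and set

$$b(t,z,u)=\chi(z)\big(f(t,x,u)+W(t)u,\ -f_x(t,x,u)^Tp\big).$$

There is a deterministic $L\ge1$ which bounds $|b|$ and the Lipschitz constants of $b$ in $z$ and in $u$. Call an *$\eta$-solution* an arc $\zeta$ in $K$ with $\zeta'\in\operatorname{co}b(t,\zeta,M_\eta(t,\zeta,W(t)))$ a.e. Extremals in $K_R$ are $0$-solutions.

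By (3.3), at almost every time when two $\eta$-solutions both lie within a distance $\rho\ge\eta$ of a point $z\in K$, we have

$$|\zeta_1'-\zeta_2'|\le2L\rho\,\Theta_{2\rho}(t,z,W(t)). \tag{3.6}$$

For $N\in\mathbb N$ let $r=1/N$ and $t_i=ir$. Let $Z_N$ be an $r^2$-dense subset of $K$ with $O(N^{4n})$ points. For each $i$ and each $z\in Z_N$ we define a *reference arc* $\zeta$, started at $t_i$.

It equals $z$ on $[0,t_i]$. On each of the consecutive intervals $[a,a+r^2]$ that follow, it solves $\zeta'=b(t,\zeta,u(t))$, where $u(t)$ is the lexicographically least element of $M_0(t,\zeta(a),W(t))$. This arc is adapted and $L$-Lipschitz, and it is an $Lr^2$-solution on $[t_i,1]$.

*Step 3: two almost sure bounds.* Put

$$\kappa=\frac{1-\beta}2,\qquad\delta=6L^2r^{1+\kappa},\qquad J=\Big\lfloor\frac\kappa2\log_2N\Big\rfloor .$$

We claim that almost surely, for all large $N$,

$$\int_{t_i}^{t_{i+1}}\Theta_{4Lr}(t,z,W(t))\,dt\le r^\kappa\qquad\text{for all } i \text{ and all } z\in Z_N, \tag{3.7}$$

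$$\int_{0<\tau_1<\dots<\tau_J<1}\ \prod_{j=1}^J\Theta_{2^{j+1}\delta}(\tau_j,\zeta(\tau_j),W(\tau_j))\,d\tau<(4L)^{-J}\qquad\text{for all reference arcs }\zeta. \tag{3.8}$$

By (3.5) for a constant arc, the $q$-th moment of the integral in (3.7) is $O(r^{2q\kappa})$. So each inequality (3.7) fails with probability $O(N^{-q\kappa})$, for every $q$. Each inequality (3.8) fails with probability at most $C^J/\Gamma(1+J(1-\beta))$, which also decays faster than any power of $N$. There are $O(N^{4n+1})$ inequalities in all, and the Borel–Cantelli lemma proves the claim.

*Step 4: stability of reference arcs.* Let $\zeta,\tilde\zeta$ be reference arcs, both started by time $a_0$, with $|\zeta-\tilde\zeta|(a_0)\le\delta$. We show that

$$|\zeta-\tilde\zeta|\le2^J\delta\quad\text{on }[a_0,1]. \tag{3.9}$$

Otherwise, for $j=1,\dots,J$, let $a_j$ be the first time after $a_0$ at which their distance is $2^j\delta$. On $[a_{j-1},a_j]$ apply (3.6) with $z=\zeta(t)$ and $\rho=2^j\delta$. This gives

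$$\int_{a_{j-1}}^{a_j}\Theta_{2^{j+1}\delta}(t,\zeta(t),W(t))\,dt\ge\frac1{4L}.$$

Multiplying these inequalities contradicts (3.8).

*Step 5: conclusion.* Consider two $Lr^2$-solutions on a subinterval of $[t_i,t_{i+1}]$, both initially within $r^2$ of some $z\in Z_N$. They stay within $2Lr$ of $z$. By (3.6) and (3.7), their distance grows by at most $4L^2r^{1+\kappa}$.

Let $z^1,z^2$ be extremals in $K_R$ on $[a,a']$ with $z^1(a)=z^2(a)$. For $t_i\in[a,a']$ and $\ell=1,2$, let $\zeta^\ell_i$ be a reference arc started at $t_i$ within $r^2$ of $z^\ell(t_i)$. The preceding remark gives

$$|\zeta_i^\ell-\zeta_{i+1}^\ell|(t_{i+1})\le4L^2r^{1+\kappa}+2r^2\le\delta .$$

It also gives $|\zeta^1_i-\zeta^2_i|(t_i)\le\delta$ at the first node $t_i\ge a$. For the last node $t_i\le a'$ we have $|\zeta^\ell_i-z^\ell|(a')\le3Lr$. Applying (3.9) to each link of this chain, we obtain

$$|z^1(a')-z^2(a')|\le(2N+1)2^J\delta+6Lr=O(N^{-\kappa/2}).$$

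Letting $N\to\infty$ proves (E1).

Finally, on $[t_i,t_{i+1}]$ an extremal stays within $2Lr$ of some $z\in Z_N$. By (3.3) and (3.7), the integral of $\operatorname{diam}M$ along it over this interval is at most $4Lr^{1+\kappa}$. Summing over $i$ and letting $N\to\infty$ proves (E2). □

## 4. Regularity along optimal trajectories

The absence of vertices enters through the following elementary lemma. Here $e_1,\dots,e_m$ is the canonical basis of $\mathbb R^m$ and $e_0=0$.

**Lemma 4.1.** *There is $c_m>0$ with the following property. Suppose that $U$ has no vertices, $\varphi_1,\varphi_2\in C^1(B)$, $\rho>0$ and $\eta\le c_m\rho$. Then, for some $i\in\{0,\dots,m\}$,*

$$E_\eta\big(\varphi_1+\rho\langle e_i,\cdot\rangle\big)\cap E_\eta\big(\varphi_2-\rho\langle e_i,\cdot\rangle\big)=\emptyset .$$

*Proof.* Suppose that the $i$-th intersection contains a point $u_i$ for every $i$, and let $D=\max|u_i-u_j|$. Then

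$$\varphi_1(u_j)-\varphi_1(u_i)\le\rho e_i\cdot(u_i-u_j)+\eta D,\qquad\varphi_2(u_j)-\varphi_2(u_i)\le-\rho e_i\cdot(u_i-u_j)+\eta D .$$

Adding each of these along the cycle $0\to i\to j\to0$ yields

$$|e_i\cdot(u_i-u_j)+e_j\cdot(u_j-u_0)|\le3\eta D/\rho .$$

The case $i=j$ bounds $|e_j\cdot(u_j-u_0)|$ by $3\eta D/\rho$. Hence $|e_i\cdot(u_j-u_0)|\le9\eta D/\rho$ for all $i,j$, and $D\le18\sqrt m\,c_mD$. If $c_m$ is small, all the $u_i$ coincide with one point $u$.

Let $\bar e$ be the barycentre of $e_0,\dots,e_m$. There is $c'_m>0$ such that $\max_i(e_i-\bar e)\cdot v\ge c'_m|v|$ for all $v$. Since $u\in E_\eta(\varphi_1+\rho\langle e_i,\cdot\rangle)$ for every $i$, we obtain

$$(D\varphi_1(u)+\rho\bar e)\cdot(v-u)\le(\eta-c_m'\rho+o(1))\,|v-u|\qquad\text{as }U\ni v\to u .$$

If $c_m<c'_m$, this makes $u$ a vertex. □

**Proposition 4.2.** *Let (H1) hold, let $U$ have no vertices, and let $0\le\alpha<1$. For all $W$ in a prevalent $G_\delta$ subset of $C^\alpha$, the system $f^W$ has the following property.*

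(E3) *If $y,p,q$ are Lipschitz arcs on a nondegenerate interval and $M(s,y,p)\cap M(s,y,q)\ne\emptyset$ for a.e. $s$, then $p(s)$ and $q(s)$ are linearly dependent for all $s$.*

*Proof.* By upper semicontinuity, the intersection is then nonempty for every $s$. Let $\mathcal K_R$ be the set of $(x,p,q)$ such that $(x,p),(x,q)\in K_R$ and the Gram determinant of $p,q$ is at least $1/R$.

If (E3) fails, then for some $R\in\mathbb N$ it fails for an $R$-Lipschitz arc in $\mathcal K_R$, on an interval of length $1/R$. The corresponding set of $W$ is closed. We show that it has probability zero for (3.1).

There is $c=c(R)>0$ such that, for $(x,p,q)\in\mathcal K_R$, we can find matrices $A_0,\dots,A_m$ with

$$|A_i|\le1/2,\qquad A_i^Tp=-ce_i,\qquad A_i^Tq=ce_i .$$

Fix $t$, $w$ and $\rho>0$, and let $\delta=c_mc\rho/\Lambda$. Consider the set $G$ of matrices $\xi$ such that

$$M_\delta(t,x,p,w+\rho\xi)\cap M_\delta(t,x,q,w+\rho\xi)=\emptyset .$$

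By Lemma 4.1, for every $\xi$ one of the matrices $\xi+A_i$ belongs to $G$. So $m+1$ translates of $G\cap B(0,1)$ cover $B(0,1/2)$. Hence $\mathbb P(\xi_{j,i}\in G)\ge c_0$, where $c_0>0$ depends only on $n,m$ and the density.

Now fix a level $j$, take $\rho=2^{-\beta j}$, and condition on all other levels in (3.1). At the nodes $s_i=i2^{-j}$ we have $W(s_i)=w_i+\rho\,\xi_{j,i}$ with $w_i$ fixed. For given $(x,p,q)\in\mathcal K_R$, the probability that

$$M_\delta(s_i,x,p,W(s_i))\cap M_\delta(s_i,x,q,W(s_i))\ne\emptyset \tag{4.1}$$

at each of $j^2$ given consecutive nodes is therefore at most $(1-c_0)^{j^2}$.

Let $(x,p,q)$ range over a $2^{-j}$-dense subset of $\mathcal K_R$ with $O(2^{3nj})$ points, and let the block of nodes vary. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $j$.

On the other hand, on a block of $j^2$ nodes a Lipschitz arc in $\mathcal K_R$ stays within $O(j^22^{-j})$ of a point of the net. For large $j$ this is less than $\delta$. By (3.3), an arc violating (E3) would thus produce such an event for every large $j$. □

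We can now prove the main result. The exclusion of zero dual arcs follows the argument of [17, Lem. 3.4].

**Theorem 4.3.** *Let (H1) hold, let $U$ have no vertices, and let $0\le\alpha<1$. Then $f^W$ has property (P) for all $W$ in a prevalent, hence dense, $G_\delta$ subset of $C^\alpha$.*

*Proof.* Take $W$ such that (E1)–(E3) hold. Let $y$ be as in (P), with control $\mu$, and let $p$ be its dual arc. Fix $s\in\,]t,T[$.

Any optimal control from $(s,y(s))$, preceded by $\mu$ on $[t,s]$, is optimal from $(t,x)$. Hence every element of $Q(s,y(s))$ extends backward to a solution of the equation in (2.1) on $[t,s]$. By Proposition 2.2(ii), $\mu_\tau$ is concentrated on the maximizers associated with each of these solutions.

By (E3), any two such solutions are linearly dependent. Two nonzero ones cannot have opposite directions. Otherwise a maximizer would also be a minimizer, so that $M=U$ along an extremal. This contradicts (E2), because $U$ is not a single point. Thus

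$$Q(s,y(s))\ \text{ is contained in a half-line starting from the origin.} \tag{4.2}$$

Suppose that $0\in Q(s,y(s))$. The same concatenation gives $0\in Q(\tau,y(\tau))$ for all $\tau\in\,]t,s]$. By Lemma 2.3, $0$ is then a convex combination of points of $\Pi_xD^*V(\tau,y(\tau))$. These points belong to $Q(\tau,y(\tau))$, so by (4.2) one of them is $0$.

Since $H(\tau,y(\tau),0)=0$, we get $0\in D^*V(\tau,y(\tau))$. Letting $\tau\to t$ yields $0\in D^*V(t,x)$, contrary to our assumption.

Therefore $p\ne0$, and every optimal pair $(\tilde y,\tilde p)$ from $(s,y(s))$ satisfies $\tilde p(s)=cp(s)$ for some $c>0$. By (E1), $(\tilde y,\tilde p)=(y,cp)$ on $[s,T]$. Then $cp(T)\in D^+g(y(T))=\{p(T)\}$, so $c=1$. Hence $Q(s,y(s))$ is a singleton, and Lemma 2.3 applies. □

The condition on $U$ cannot be improved.

**Theorem 4.4.** *Let (H1) hold and $n\ge2$. Suppose that $U$ is convex, contains more than one point and has a vertex. Then there is a nonempty open set of $W\in C^0$ for which (P) fails for $f^W$, with a smooth cost without critical points.*

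*Consequently, for $n\ge2$, $0\le\alpha<1$ and any convex $U$ with more than one point, (P) holds for almost every $W\in C^\alpha$ if and only if $U$ has no vertices.*

*Proof.* Let $u_0$ be a vertex. By convexity there is $\nu$ with $\nu\cdot(v-u_0)\ge|v-u_0|$ on all of $U$. Write $\nu\cdot U=[c-d,c+d]$, where $d>0$. On the time interval $[0,1]$ consider the model problem

$$\bar f(s,u)=\big(8(s-\tfrac12)^+e_1+(1-2s)^+e_2\big)\,\nu\cdot u,\qquad g(x)=x_2-(x_1-c)^2 ,$$

where now $e_1,e_2\in\mathbb R^n$. From the initial point $\theta e_1$, the quantity $y_1(1)-c$ ranges over $[\theta-d,\theta+d]$. The dual arcs are the constants $e_2-2(\theta\pm d)e_1$. The sign is $+$ for $\theta>0$ and $-$ for $\theta<0$, and both signs occur for $\theta=0$. In particular, $|p_1|\ge2d$.

Let $\tilde f$ satisfy (H1) with a fixed $C_0$, and be close to $\bar f$, together with its derivatives in $(x,u)$, on a large compact set. By Proposition 2.2(iii), the elements of $Q(0,\theta e_1)$ for $\tilde f$ have $p_1\neq0$ for $|\theta|\le1$. Moreover $p_1<0$ for $\theta=1$, and $p_1>0$ for $\theta=-1$.

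The set of $\theta$ for which a given sign occurs is closed. By connectedness, both signs occur for some $\theta$.

Along the two corresponding optimal pairs, and for $s\le1/4$, the $u$-gradient of $p\cdot\tilde f$ is within $1/4$ of $(1-2s)\nu$ on $B$. Hence $M=\{u_0\}$ along both. The two trajectories therefore coincide on $[0,1/4]$, while their dual arcs are distinct solutions of the same linear equation.

By Lemma 2.3, $V$ is not differentiable along this common arc. Since $Dg\ne0$, the same lemma shows that $0\notin D^*V$ everywhere. Thus (P) fails for $\tilde f$.

Finally, rescale the system $f^W$ on $[T-\varepsilon,T]$ to $[0,1]$. It becomes

$$\varepsilon f(T-\varepsilon+\varepsilon s,x,u)+\varepsilon W(T-\varepsilon+\varepsilon s)u .$$

For a small fixed $\varepsilon$, this is close to $\bar f$ in the above sense for all $W$ in a nonempty open subset of $C^0$. That subset contains smooth paths, so it meets $C^\alpha$ in a nonempty open set. The last assertion follows from Theorem 4.3 and the density of prevalent sets. □

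**Example 4.5.** We show that Theorem 4.3 fails with $C^2$ in place of $C^\alpha$. Let $n=m=T=2$, and let $U$ be the set of points within distance $1$ of the segment $[-1,1]\times\{1\}$. This set is convex with $C^1$ boundary, so it has no vertices. Take a smooth $a\ge0$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,2]$, and set

$$f=\big(u_1,\ a(t)(1-\cos x_1)+u_2\big),\qquad g(x)=e^{x_1}\big(x_2+(x_1^2-\tfrac14)^2\big).$$

For $W=0$ we have $V(0,0)=0$. The optimal trajectories from the origin satisfy $a(1-\cos y_1)\equiv0$ and end at $(\pm\frac12,0)$. Their dual arcs are the constants $(0,e^{\pm1/2})$.

By Proposition 2.2(iii), if $\eta>0$ and $W$ are small, every optimal pair from $(0,\theta)$ at time $0$, with $|\theta|\le\eta$, is close to one of these. In particular, $y_1$ and $\pi=p_1/p_2$ are as small as we wish on $[0,1/2]$.

For $W=0$ and $\theta=\eta$, all optimal trajectories end near $x_1=-\frac12$. Indeed, ending with $x_1>0$ costs more than $\eta$, whereas $V\le e^{-1/2}\eta$. Similarly, for $\theta=-\eta$ they end near $x_1=\frac12$. Both facts persist for small $W$. By connectedness, for some $\theta$ there are two optimal pairs whose constant components $p_2$ are close to $e^{1/2}$ and $e^{-1/2}$ respectively.

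Let $W$ be small in $C^2$, and put $\pi_0=-W_{21}/(1+W_{11})$ and $\psi=\pi-\pi_0$. Along either pair, on $[0,1/2]$, we have $\pi'=-\sin y_1$. Where $\psi\ne0$, the maximum condition makes $y_1'$ close to $-\operatorname{sign}\psi$. Thus $\psi\in C^{1,1}$, and $|\psi|''\ge1/2$ on $\{\psi\ne0\}$.

If $\psi(s)\neq0$ for some $s\in[1/8,3/8]$, then $|\psi|$ would grow to at least $1/256$ on one side of $s$. This is impossible, as $\psi$ is small. Hence $\psi'(1/4)=0$, that is, $\sin y_1(1/4)=-\pi_0'(1/4)$.

So the two trajectories have the same first component at time $1/4$. They also have the same value of $V$, which is strictly increasing in $x_2$. They therefore meet at time $1/4$, with different dual arcs. Since $Dg\ne0$, property (P) fails for all $W$ in a neighbourhood of $0$ in $C^2$.

## 5. Optimality conditions

The preceding results give a description of all optimal trajectories. Part (i) below also applies to control sets with vertices, for instance to bang-bang problems.

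**Theorem 5.1.** *Let (H1) hold and $0\le\alpha<1$. For almost every $W\in C^\alpha$, the following is true for the system $f^W$ and every $g\in C^1(\mathbb R^n)$.*

(i) *Suppose that $g$ has no critical points. Then every optimal relaxed control is an ordinary control, so the unrelaxed problem has a solution from every point. Moreover, for $0<t<T$, $V$ is differentiable at $(t,x)$ if and only if the optimal trajectory from $(t,x)$ is unique.*

(ii) *Suppose that $U$ has no vertices, $t<T$ and $0\notin D^*V(t,x)$. Associate with $(q_t,q_x)\in D^*V(t,x)$ the state component of the extremal starting from $(x,q_x)$ at time $t$. This defines a bijection from $D^*V(t,x)$ onto the set of optimal trajectories from $(t,x)$.*

*Proof.* By (E1), an optimal pair with $p\neq0$ is determined by $p(t)$. It is also determined by $y$, because $p(T)=Dg(y(T))$. So the nonzero elements of $Q(t,x)$ correspond bijectively to the optimal trajectories with $Dg(y(T))\ne0$. Part (i) follows from this remark, from (E2) and from Lemma 2.3.

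In (ii), Lemma 2.3 shows that $q_x\in Q(t,x)$ and $q_t=H(t,x,q_x)$. In particular $q_x\ne0$, and the map is well defined and injective.

Let $(y,p)$ be any optimal pair from $(t,x)$. By Theorem 4.3, $DV(s,y(s))=(H(s,y(s),p(s)),p(s))$ for $t<s<T$. Letting $s\to t$ shows that $(H(t,x,p(t)),p(t))\in D^*V(t,x)$. Hence the map is surjective. □

## 6. Higher regularity

In this section we add the following assumption.

**(H3)** $f(t,x,u)=f_0(t,x)+F(t,x)u$, with $f_0$ and $F$ of class $C^\infty$.

Denoting by $\sigma$ the support function of $U$, the Hamiltonian of $f^W$ is $H=-p\cdot f_0+\sigma(-(F+W)^Tp)$.

Galeati and Gubinelli [12] proved that almost every $W\in C^0$ has the following property. For each $N$ there are $\gamma>1/2$ and $C$ such that

$$\Big|\int_s^te^{i\xi\cdot W(\tau)}d\tau\Big|\le C|\xi|^{-N}|t-s|^\gamma\qquad\text{for all }\xi\ne0,\ s<t .$$

Interpolating with the trivial bound $|t-s|$, we may take $\gamma=3/4$. The occupation measure of $W$ on $[s,t]$ then has a smooth density $\ell_{s,t}$, supported in a fixed ball, with

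$$\|\ell_{s,t}\|_{C^N}\le C_N|t-s|^{3/4}\qquad\text{for all }N. \tag{6.1}$$

We fix $W$ satisfying (6.1), (E1) and (E2), and also (E3) when $U$ has no vertices.

We use the following standard averaging device from [6]. Let $a(\theta,w)$ be smooth, let $\theta(\cdot)$ be a $C^{3/4}$ path, and put $\bar a_{s,t}(\theta)=\int a(\theta,w)\ell_{s,t}(w)\,dw$. Suppose that $|\bar a_{s,t}|+|D\bar a_{s,t}|\le A|t-s|^{3/4}$ in a neighbourhood of the path, for all $s<t$. Then

$$\Big|\int_s^ta(\theta(\tau),W(\tau))\,d\tau\Big|\le CA|t-s|^{3/4}, \tag{6.2}$$

where $C$ depends only on $T$, the Hölder constant of the path and the width of the neighbourhood. Indeed, the sums $\sum_i\bar a_{t_i,t_{i+1}}(\theta(t_i))$ over the dyadic partitions of a short interval $[s,t]$ converge to the integral. Two consecutive sums differ by at most $CA\,2^k(2^{-k}|t-s|)^{3/2}$.

**Lemma 6.1.** *The extremals define a flow $\Phi_{s,t}$ of $C^\infty$ symplectic diffeomorphisms of $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$. Its derivatives of any order with respect to $z$ are continuous in $(s,t,z)$, and are locally bounded in $C^{3/4}$ as functions of $t$.*

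*Proof.* Let $H^\varepsilon$ be obtained by replacing $\sigma$ with a mollification $\sigma^\varepsilon$. Since $D\sigma^\varepsilon\in\operatorname{co}U$, the solutions of $y'=-H^\varepsilon_p$, $p'=H^\varepsilon_x$ are locally uniformly bounded and Lipschitz, with $p$ away from zero. Their limits as $\varepsilon\to0$ are extremals. By (E1) these flows converge locally uniformly to $\Phi$, so it suffices to bound their derivatives.

Locally in $p\neq0$, choose a smooth invertible matrix $S(p)$ with $S(p)p=e_1$. Substituting $F+w=S(p)^Tw'$, we get

$$\int\sigma^\varepsilon\big(-(F(\tau,x)+w)^Tp\big)\,\ell_{s,t}(w)\,dw=|\det S(p)|^m\int\sigma^\varepsilon(-w'^Te_1)\,\ell_{s,t}\big(S(p)^Tw'-F(\tau,x)\big)\,dw'.$$

By (6.1), all derivatives of this expression in $\theta=(\tau,x,p)$ are $O(|t-s|^{3/4})$, uniformly in $\varepsilon$. By (6.2), the primitives $B_j$ of the $j$-th derivatives of the Hamiltonian vector field along a solution are bounded in $C^{3/4}$, uniformly in $\varepsilon$.

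The $k$-th derivative $Z_k$ of the flow solves $dZ_k=dB_1\,Z_k+dR_k$. Here $dR_k$ is a sum of terms $dB_j(Z_{i_1},\dots,Z_{i_j})$ with all $i_l<k$. We use Young's inequality [20],

$$\Big|\int_s^t(Z-Z(s))\,dB\Big|\le C[Z]_{3/4}[B]_{3/4}|t-s|^{3/2}.$$

Applied on finitely many short intervals, it bounds $Z_k$ in $C^{3/4}$, by induction on $k$ and uniformly in $\varepsilon$. □

We call *Jacobi field* the derivative $(\hat y,\hat p)$ of an extremal with respect to its initial point, in a given direction. The pairing $\hat p\cdot\tilde y-\tilde p\cdot\hat y$ of two Jacobi fields is constant. By homogeneity $(0,p)$ is a Jacobi field, so $p\cdot\hat y$ is constant too.

**Lemma 6.2.** *Let $U$ have no vertices. If a Jacobi field along $(y,p)$ satisfies $\hat y\equiv0$ on an interval $[a,s]$, with $a<s$, then $\hat p$ is parallel to $p$ there.*

*Proof.* Let $(y_\varepsilon,p_\varepsilon)$ be the extremal starting from $(y(a),p(a)+\varepsilon\hat p(a))$. Let $u_\varepsilon$ and $u$ be the controls of the two extremals. By Lemma 6.1,

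$$y_\varepsilon-y=O(\varepsilon^2),\qquad p_\varepsilon-p=\varepsilon\hat p+O(\varepsilon^2)\qquad\text{in }C^{3/4}([a,s]).$$

Set $Y=F(\tau,y)+W$, $k=-Y^Tp$ and $l=-Y^T\hat p$. Then $u$ maximizes $k\cdot v$ over $v\in U$. Likewise $u_\varepsilon$ maximizes $k_\varepsilon\cdot v$ for some $k_\varepsilon=k+\varepsilon l+O(\varepsilon^2)$. Let $v_\varepsilon$ maximize $(k+\varepsilon l)\cdot v$. By (E2), $u_\varepsilon\to u$ and $v_\varepsilon\to u$ in $L^1$.

We have $Y(u_\varepsilon-u)=(y_\varepsilon-y)'+O(\varepsilon^2)$. Young's inequality then gives $\int l\cdot(u_\varepsilon-u)\,d\tau=O(\varepsilon^2)$, and therefore

$$\int_a^s(k_\varepsilon-k)\cdot(u_\varepsilon-u)\,d\tau=o(\varepsilon^2).$$

On the other hand,

$$(k_\varepsilon-k)\cdot(u_\varepsilon-u)\ge k_\varepsilon\cdot(v_\varepsilon-u)=\sigma(k+\varepsilon l)-\sigma(k)-\varepsilon l\cdot u+O(\varepsilon^2)|v_\varepsilon-u| .$$

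Adding these relations for $\varepsilon$ and $-\varepsilon$, we obtain

$$\int_a^s[\sigma(k+\varepsilon l)+\sigma(k-\varepsilon l)-2\sigma(k)]\,d\tau=o(\varepsilon^2). \tag{6.3}$$

Suppose that $p$ and $\hat p$ are independent on a compact subinterval $I$. There we have $|p\otimes\xi+\hat p\otimes\xi'|\ge c(|\xi|+|\xi'|)$. Apply (6.1) and (6.2) with $\theta=(p,\hat p,F(\tau,y))$. They show that $\int_Ie^{i(\xi\cdot k+\xi'\cdot l)}d\tau$ decays faster than any power of $|\xi|+|\xi'|$.

So the occupation measure of $(k,l)$ on $I$ has a continuous density. This density is bounded below by a positive constant on a product of balls $O\times O'$. The integrand in (6.3) is nonnegative, hence its integral in $(k,l)$ over $O\times O'$ is $o(\varepsilon^2)$.

Testing against nonnegative functions in $C_c^\infty(O)$, we find that the positive semidefinite measure $D^2\sigma$ vanishes on $O$. Then a single point of $U$ maximizes $k\cdot v$ for all $k\in O$. This point is a vertex, a contradiction. □

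**Theorem 6.3.** *Let (H1) and (H3) hold. For almost every $W\in C^0$ and every $g\in C^\infty(\mathbb R^n)$ without critical points, there is an open set $\mathcal R\subset\,]0,T[\,\times\mathbb R^n$ with the following properties for the system $f^W$.*

(i) *On $\mathcal R$, the function $V$ is of class $C^1$ and has continuous $x$-derivatives of all orders.*

(ii) *Each time section of the complement of $\mathcal R$ in $]0,T[\,\times\mathbb R^n$ has Hausdorff dimension at most $n-1$.*

(iii) *If $U$ has no vertices, then $(s,y(s))\in\mathcal R$ for every optimal trajectory $y:[t,T]\to\mathbb R^n$ and every $s\in\,]t,T[$.*

*Proof.* Set $(X,P)(s,\zeta)=\Phi_{T,s}(\zeta,Dg(\zeta))$. Every optimal pair has this form. Let $\mathcal R$ consist of the points $(s,x)$ from which there is a unique optimal trajectory, whose endpoint $\zeta$ makes $D_\zeta X(s,\zeta)$ invertible.

By Proposition 2.2(iii), optimal trajectories from nearby points $(s',x')$ end near $\zeta$. Their endpoint is therefore the unique local solution $\zeta(s',x')$ of $X(s',\zeta)=x'$. Thus $\mathcal R$ is open, and $V=g(\zeta(s',x'))$ on it. Together with Lemma 2.3, this gives (i).

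If $(s,x)\notin\mathcal R$, then $x$ is a singular point of the semiconcave function $V(s,\cdot)$ or a critical value of $X(s,\cdot)$. Both sets have dimension at most $n-1$, by [3, Ch. 4] and [10, Th. 3.4.3]. This proves (ii).

To prove (iii), let $(y,p)$ be an optimal pair on $[t,T]$, fix $s\in\,]t,T[$ and put $\bar x=y(s)$. By Theorems 4.3 and 5.1, the optimal trajectory from $(s,\bar x)$ is unique.

Suppose that $D_\zeta X(s,y(T))v=0$ for some $v\ne0$. Put $\zeta_\varepsilon=y(T)+\varepsilon v$, and let $(\hat y,\hat p)$ be the corresponding Jacobi field. Then $\hat y(s)=0$ and $\hat y(T)=v$, so this field is not a multiple of $(0,p)$. By Lemma 6.2, $\hat y(a)\ne0$ for some $a\in[t,s[$.

Let $x_\vartheta$ be the position at time $s$ of the extremal starting from $(y(a),p(a)+\vartheta\hat y(a))$ at time $a$. Write $x_\vartheta=\bar x+\vartheta d+O(\vartheta^2)$. The constancy of the pairings gives

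$$p(s)\cdot d=0,\qquad\hat p(s)\cdot d=-|\hat y(a)|^2 . \tag{6.4}$$

Since $x_\vartheta$ is reachable from $y(a)$, dynamic programming yields $V(s,x_\vartheta)\ge V(s,\bar x)$.

Now let $(X_\varepsilon,P_\varepsilon)=(X,P)(s,\zeta_\varepsilon)$. Then $X_\varepsilon=\bar x+O(\varepsilon^2)$ and $P_\varepsilon=p(s)+\varepsilon\hat p(s)+O(\varepsilon^2)$. Moreover $\frac d{d\varepsilon}g(\zeta_\varepsilon)=P_\varepsilon\cdot\frac d{d\varepsilon}X_\varepsilon$, so that

$$g(\zeta_\varepsilon)=V(s,\bar x)+p(s)\cdot(X_\varepsilon-\bar x)+O(\varepsilon^3).$$

Using the control of this extremal from the initial point $x_\vartheta$, we find

$$V(s,x_\vartheta)\le g(\zeta_\varepsilon)+P_\varepsilon\cdot(x_\vartheta-X_\varepsilon)+C|x_\vartheta-X_\varepsilon|^2 .$$

Choose $\varepsilon>0$ and $\vartheta=\varepsilon^{3/2}$. By (6.4),

$$V(s,x_\vartheta)-V(s,\bar x)\le-\varepsilon^{5/2}|\hat y(a)|^2+O(\varepsilon^3).$$

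The right-hand side is negative for small $\varepsilon$, a contradiction. Hence $(s,\bar x)\in\mathcal R$. □

By Example 4.5, part (iii) is false for smooth perturbations. Singular phenomena that persist for generic smooth data, such as chattering [15], are well known. The theorem shows that, for almost every continuous perturbation of a smooth control-affine system without vertices, $V$ is nevertheless as regular in $x$ along optimal trajectories as in the calculus of variations.

## References

[1] P. Cannarsa and H. Frankowska, Some characterizations of optimal trajectories in control theory. *SIAM J. Control Optim.* **29** (1991) 1322-1347.

[2] P. Cannarsa, H. Frankowska and T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control. *SIAM J. Control Optim.* **53** (2015); arXiv:1408.5354.

[3] P. Cannarsa and C. Sinestrari, *Semiconcave functions, Hamilton-Jacobi equations and optimal control.* Birkhäuser, Boston (2004).

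[4] P. Cannarsa and M.E. Tessitore, On the behaviour of the value function of a Mayer optimal control problem along optimal trajectories. *Internat. Ser. Numer. Math.* **126** (1998) 81-88.

[5] L. Caravenna and G. Crippa, A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation. *Comm. Partial Differential Equations* **46** (2021).

[6] R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* **126** (2016) 2323-2366.

[7] Y. Chitour, F. Jean and E. Trélat, Singular trajectories of control-affine systems. *SIAM J. Control Optim.* **47** (2008) 1078-1095.

[8] F.H. Clarke, *Optimization and nonsmooth analysis.* Wiley, New York (1983).

[9] A.M. Davie, Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.* (2007).

[10] H. Federer, *Geometric measure theory.* Springer, New York (1969).

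[11] W.H. Fleming, The Cauchy problem for a nonlinear first order partial differential equation. *J. Diff. Eq.* **5** (1969) 515-530.

[12] L. Galeati and M. Gubinelli, Prevalence of $\rho$-irregularity and related properties. arXiv:2004.00872.

[13] F.A. Harang and N. Perkowski, $C^\infty$-regularization of ODEs perturbed by noise. *Stoch. Dyn.* **21** (2021).

[14] B.R. Hunt, T. Sauer and J.A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** (1992) 217-238.

[15] I. Kupka, The ubiquity of Fuller's phenomenon, in *Nonlinear controllability and optimal control.* Dekker, New York (1990) 313-350.

[16] A.V. Shaposhnikov, Some remarks on Davie's uniqueness theorem. *Proc. Edinb. Math. Soc.* **59** (2016); arXiv:1401.5455.

[17] C. Sinestrari, Regularity along optimal trajectories of the value function of a Mayer problem. *ESAIM: COCV* **10** (2004) 666-676.

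[18] E. Sönmez and Y. Mishura, Strong uniqueness for fractional stochastic differential equations with sign drift. arXiv:2610.30889.

[19] J. Warga, *Optimal control of differential and functional equations.* Academic Press, New York (1972).

[20] L.C. Young, An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67** (1936) 251-282.
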